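\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title[A Spitzer formula for areas]{A Spitzer formula for areas, and the queueing/inventory and insurance risk models with a linear rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an inventory that is cleared, and an insurer that goes bankrupt, at rate $\omega(x)=ax$ when the inventory or the deficit equals $x>0$. The input is a L\'evy process that may jump in both directions. Both models are governed by areas under its path. We show that, for every L\'evy process, the Laplace transform of the area between the path and its minimum is obtained by evaluating the characteristic exponent along a random function. This function is constructed explicitly and does not depend on the process. For input other than a driftless compound Poisson process, we deduce an extension of Spitzer's formula for the Wiener-Hopf factor that includes the area. If the input also has a finite mean, we obtain the joint transform of the time spent and the area swept above zero. This solves both models over an exponential time horizon, with no further assumption on the jumps.

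\medskip\noindent
Keywords: L\'evy process, inventory, bankruptcy, area, Wiener-Hopf factorization, Spitzer's identity, fragmentation.

\noindent
Mathematics Subject Classification: 60G51, 60K25, 90B22, 91G05, 47A68.
\end{abstract}
\maketitle

\section{Introduction}
This paper is about two models with a level-dependent intensity $\omega(\cdot)$. In the first, due to Albrecher, Gerber and Shiu \cite{AGS}, an insurer with deficit $x>0$ stays in business but is declared bankrupt at rate $\omega(x)$. In the second \cite{ABEK,BEJ}, an idle server produces to stock, and a stock of size $x$ is cleared at rate $\omega(x)$.

Boxma, Essifi and Janssen \cite{BEJ} solved both models by Wiener-Hopf factorization when $\omega$ is constant, for general service requirements and claims. See also Albrecher and Ivanovs \cite{AI} for L\'evy input. For $\omega(x)=ax$, the Wiener-Hopf equation contains the derivative of one of the unknown functions, and the classical factorization no longer solves it. In \cite{BEJ} the service requirements are therefore given a rational transform, and the resulting singular differential equation is solved in the exponential case. The explicit results of \cite{AL} also concern exponential jumps. For one-sided L\'evy input and general $\omega$, Li and Palmowski \cite{LP} characterize the solution by Volterra equations; see also \cite{NP}.

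The linear rate is difficult because the probability that nothing has happened is the Laplace transform of an area under the path. Transforms of first-passage and excursion areas are known for special processes, such as Brownian motion \cite{Ja,KMM}, the $M/M/1$ workload \cite{BBP} and spectrally positive stable processes \cite{LS,Pro}. Glynn, Jacobovic and Mandjes \cite{GJM} give recursions for the moments for a class of one-sided processes. Kella and Mandjes \cite[Remark 9]{KM} describe the transform itself as a hard problem, even for one-sided input. By contrast, if the area is left out, the formulas of Spitzer \cite{Sp} and of Baxter and Donsker \cite{BD} cover every L\'evy process. Our aim is to bring the area into those formulas.

Let $X$ be a L\'evy process with characteristic exponent $\Psi$. We have three main results.

(i) We construct a random function $\Xi$ on $[0,1]$, not depending on $X$, such that for \emph{every} L\'evy process
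\[
\E\exp\Big(i\xi X_t-a\int_0^t\big(X_r-\inf_{[0,t]}X\big)dr\Big)
=\E\exp\Big(-t\int_0^1\Psi\big(\xi+at(\Xi(r)-\Xi(U))\big)dr\Big),
\]
where $U$ is uniform on $[0,1]$ (Theorem \ref{thm:area}). No path of $X$ and no minimum appears on the right.

(ii) If $X$ is not a driftless compound Poisson process, we obtain an exponential formula for the Wiener-Hopf factor jointly with the area (Theorem \ref{thm:WH}).

(iii) If moreover $\E|X_1|<\infty$, we show that the linear-rate models are solved by this factor for a modified exponent (Theorem \ref{thm:models}). This includes the models of \cite{AL,BEJ} with any service or claim distribution of finite mean.

The formulas are averages over the fixed law of $\Xi$, so they are not elementary functions. They hold for an exponential horizon of arbitrary rate $q>0$. Steady-state and infinite-horizon quantities are obtained only as their limits for $q\downarrow0$.

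Several ingredients have precedents. The function $\Xi$ is built from a fragmentation, and a splitting law of the same form appears in Giraud's study of shocks in Burgers turbulence \cite{Gi}. Obtaining a tree expansion by differentiating in a Gaussian variance is in the spirit of \cite{BK}. Exchanging a process and a potential by Fubini's theorem is a known device \cite{DY}, but it requires the potential to be a characteristic exponent and does not handle the minimum. The partial fraction step in Lemma \ref{lem:walk} is a coefficientwise version of Sato's formula in soliton theory \cite{MJD}.

Section \ref{sec:model} describes the models, and Section \ref{sec:eq} reduces both to one unknown transform. Result (i) is proved in Section \ref{sec:area}, and results (ii) and (iii) in Section \ref{sec:linear}. The appendix proves the identity on which the construction of $\Xi$ rests.

\section{Model description}\label{sec:model}
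Throughout, $X$ is a real L\'evy process with $X_0=0$ and $\E e^{i\xi X_t}=e^{-t\Psi(\xi)}$. Its running infimum and supremum are $\underline X_t$ and $\overline X_t$. We fix $a>0$, and $e_q$ is an independent exponential time of rate $q>0$. In Subsection \ref{sub:ins} and Section \ref{sec:linear} we assume
\begin{equation}\tag{H}
X\text{ is not a compound Poisson process without drift (nor identically zero).}
\end{equation}
Under (H), $\PP(X_t=0)=0$ for almost every $t$, and the infimum over $[0,e_q]$ is almost surely reached, as a value or a left limit, at a single time \cite[Chapters I and VI]{Ber}.

\subsection{Queueing/inventory model}
The net inventory $I_t$ starts at $0$ and has the increments of $X$. Negative values represent workload. At rate $aI_t^+$ the inventory is reset to $0$. The model of \cite{BEJ} has
\[
X_t=t-\sum_{i\le P_t}B_i,
\]
where $P$ is a Poisson process of rate $\lambda$ and the $B_i$ are i.i.d.\ with Laplace-Stieltjes transform $\beta$. A general $X$ also allows batch production and diffusive noise.

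\subsection{Insurance risk model}
The deficit at time $t$ is $x+X_t$, where $-x\in\R$ is the initial capital. Bankruptcy occurs at rate $a(x+X_t)^+$, and $u_q(x)$ denotes the probability that it occurs before $e_q$. In the Cram\'er-Lundberg case, $X_t=\sum_{i\le P_t}B_i-ct$.

\section{Main equations}\label{sec:eq}
It is useful to allow the affine rates $\omega_p(x)=(p+ax)1_{\{x>0\}}$, $p\ge0$. For $\re s\ge0$, define
\begin{align*}
G_p(dy)&=\int_0^\infty e^{-qt}\,\E\Big[e^{-\int_0^t\omega_p(X_r)dr};X_t\in dy\Big]dt,\\
\phi_p(s)&=\int_{(0,\infty)}e^{-sy}G_p(dy).
\end{align*}
Thus $\phi_p$ is a joint transform of the position, the time spent above zero and the area above zero. We have $\int\omega_p\,dG_p\le1$, and Dynkin's formula for $y\mapsto e^{i\xi y}$ gives
\begin{equation}\label{dynkin}
(q+\Psi(\xi))\int_\R e^{i\xi y}G_p(dy)=1-p\phi_p(-i\xi)+a\phi_p'(-i\xi).
\end{equation}
Hence $\phi_p$ determines all of $G_p$.

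\subsection{Queueing model}
The inventory regenerates at each clearing, so
\begin{equation}\label{queue}
\PP(I_{e_q}\in dy)=G_0(dy)/G_0(\R).
\end{equation}
When a limiting distribution exists, it is the limit of \eqref{queue} as $q\downarrow0$.

\subsection{Insurance model}\label{sub:ins}
Clearly $u_q(0)=-a\phi_0'(0)$. For other initial capitals, let $G_p^*$ be the measure $G_p$ of the process $-X$. Under (H), for measurable $f\ge0$,
\begin{equation}\label{ins}
\int_\R f(x)u_q(x)dx=q\int_0^\infty am\,G_{am}(\R)\int_\R f(m+y)\,G^*_{am}(dy)\,dm .
\end{equation}
To see this, put Poisson marks on $[0,e_q]$ at rate $a(x+X_t)^+$. Bankruptcy means that there is at least one mark, and by (H) the mark with the largest deficit is then unique. A mark at time $t$ and deficit $m=x+X_t$ is that mark with conditional probability
\[
\exp\Big(-\int_0^{e_q}\omega_{am}(X_r-X_t)dr\Big).
\]
Change the variable $x$ to $m$. The path after $t$ contributes $qG_{am}(\R)$, and the path before $t$, reversed in time, contributes $G^*_{am}$. This proves \eqref{ins}, which determines the continuous function $u_q$.

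Both models are therefore solved once $\phi_p$ is known for $X$ and for $-X$.

\section{Analysis of the area}\label{sec:area}
For a c\`adl\`ag function $f$ and a compact interval $I$, let $f^\circ$ be $f$ minus its chord over $I$, and put
\[
A_I(f)=\int_I\big(f^\circ(r)-\inf_If^\circ\big)dr .
\]
The functional $A_I$ is subadditive, and $0\le A_I(f)\le2|I|\operatorname{osc}_If$.

Let $W$ be an independent standard Brownian motion and let $\Lambda(z)=\E e^{-zA_{[0,1]}(W)}$. By Vervaat's theorem, $\Lambda$ is the transform of the Brownian excursion area. The formula of Darling and Louchard \cite[Section 13]{Ja} reads
\[
\Lambda(z)=\sqrt{2\pi}\,z\sum_{j\ge1}\exp\big(-2^{-1/3}|a_j|z^{2/3}\big),\qquad z>0,
\]
where $0>a_1>a_2>\cdots$ are the zeros of the Airy function. With $c_1=2^{-1/3}|a_1|$, it follows that
\begin{equation}\label{airy}
C^{-1}(1+z)e^{-c_1z^{2/3}}\le\Lambda(z)\le C(1+z)e^{-c_1z^{2/3}},\qquad z\ge0.
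\end{equation}

\subsection{A splitting identity}
Call a c\`adl\`ag process $Y$ on $[0,1]$ \emph{exchangeable} if it has no fixed jump times and its law is unchanged when its increment paths over finitely many non-overlapping intervals of equal length are permuted.

When an interval $I$ of length $t$ is cut into a left part $I_1$ and a right part $I_2$, of lengths $t_1$ and $t_2=t-t_1$, the corresponding Haar function is
\[
H_I=\sqrt{\frac{t_2}{tt_1}}\,1_{I_1}-\sqrt{\frac{t_1}{tt_2}}\,1_{I_2}.
\]
For $\kappa\ge0$, $\kappa'>\kappa$ and $0<t_1<t$, put
\begin{equation}\label{kernel}
Q_{t,\kappa}(t_1,\kappa')=\sqrt{\frac{t^3}{8\pi t_1t_2}}\;e^{-(\kappa'^2-\kappa^2)t^3/24}\;
\frac{\Lambda(\kappa't_1^{3/2})\Lambda(\kappa't_2^{3/2})}{\Lambda(\kappa t^{3/2})}.
\end{equation}
Finally, for a deterministic path $f$ let
\[
R_{I,\kappa}(f)=\E e^{-A_I(f+\kappa W)}\big/\Lambda(\kappa t^{3/2}).
\]
The next lemma is proved in the appendix.

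\begin{lemma}\label{lem:split}
{\rm(a)} For every c\`adl\`ag $f$, $\ e^{-A_I(f)}\le R_{I,\kappa}(f)\le1$.

{\rm(b)} Let $Y$ be exchangeable. Let $F$ be a bounded function of the increments of $Y$ outside $I$ and of its total increment over $I$. Then
\begin{multline*}
\E[F\,R_{I,\kappa}(Y)]=\int_\kappa^\infty\!\!\int_0^tQ_{t,\kappa}(t_1,\kappa')\\
\times\E\Big[F\exp\Big(-\frac{(\int H_I\,dY)^2}{2\kappa'^2}\Big)R_{I_1,\kappa'}(Y)R_{I_2,\kappa'}(Y)\Big]dt_1\,d\kappa'.
\end{multline*}
\end{lemma}

Taking $Y=0$ and $F=1$ shows that $Q_{t,\kappa}$ is a probability density.

\subsection{The random function $\Xi$}
Start with the interval $[0,1]$, carrying the level $0$. An interval $I$ with level $\kappa_I$ draws a pair $(t_1,\kappa_I')$ from the density $Q_{|I|,\kappa_I}$, independently of the other intervals. It is then cut into $I_1$ and $I_2$, and both parts receive the level $\kappa'_I$. Let $\mathcal P_n$ be the set of the $2^n$ intervals of generation $n$. With independent standard normal variables $Z_I$, define the step functions
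\begin{equation}\label{xi}
\Xi_n=\sum_{k<n}\ \sum_{I\in\mathcal P_k}\frac{Z_I}{\kappa_I'}\,H_I .
\end{equation}
The functions $H_I$ in this sum are orthonormal. The whole construction is taken independent of all other processes.

\begin{proposition}\label{prop}
Almost surely, $\Xi_n$ converges in $L^2[0,1]$ to a limit $\Xi$. For every exchangeable $Y$,
\begin{equation}\label{exch}
\E e^{-A_{[0,1]}(Y)}=\lim_{n\to\infty}\E\exp\Big(i\int_0^1\Xi_n\,dY\Big).
\end{equation}
\end{proposition}

\begin{proof}
We first show that the mesh of $\mathcal P_n$ tends to zero. Given $\kappa'$, and with $z=\kappa't^{3/2}$, the ratio $\theta=t_1/t$ has a density proportional to
\[
(\theta(1-\theta))^{-1/2}\,\Lambda(z\theta^{3/2})\,\Lambda(z(1-\theta)^{3/2}).
\]
By \eqref{airy}, the product of the last two factors is at most a constant times $(1+z)^2e^{-c_1z^{2/3}}$. On $[1/3,2/3]$ it is also at least a constant times that quantity. So $\theta\in[1/3,2/3]$ has probability at least some absolute $\varepsilon_0>0$. Therefore
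\[
\E\sum_{I\in\mathcal P_n}|I|^2\le(1-4\varepsilon_0/9)^n,
\]
and the mesh tends to zero almost surely.

Put
\[
\Pi_n=\prod_{k<n}\prod_{I\in\mathcal P_k}\exp\Big(-\frac{(\int H_I\,dY)^2}{2\kappa_I'^2}\Big).
\]
We claim that for every $n$,
\begin{equation}\label{iterate}
\E e^{-A_{[0,1]}(Y)}=\E\Big[\Pi_n\prod_{I\in\mathcal P_n}R_{I,\kappa_I}(Y)\Big].
\end{equation}
For $n=0$ this is the definition of $R$. To pass from $n$ to $n+1$, condition on the cuts made so far and apply Lemma \ref{lem:split}(b) to each $I\in\mathcal P_n$ in turn. The product of the other factors is an admissible $F$, because all Haar functions already used are constant on $I$.

By Lemma \ref{lem:split}(a), the product over $\mathcal P_n$ in \eqref{iterate} lies between $\exp(-\sum_IA_I(Y))$ and $1$. If $I_n(r)\in\mathcal P_n$ is the interval containing $r$, then
\[
\sum_{I\in\mathcal P_n}A_I(Y)\le2\int_0^1\operatorname{osc}_{I_n(r)}Y\,dr\longrightarrow0,
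\]
since $Y$ is bounded and has countably many jumps. Hence $\E e^{-A_{[0,1]}(Y)}=\lim\E\Pi_n$. Integrating over the $Z_I$ shows that $\E\Pi_n=\E\exp(i\int\Xi_n\,dY)$, which proves \eqref{exch}.

Now let $Y$ be $\varepsilon$ times a Brownian motion. By orthonormality,
\[
\Lambda(\varepsilon)=\E\prod_I\big(1+\varepsilon^2/\kappa_I'^2\big)^{-1/2}\le\PP\Big(\sum_I\kappa_I'^{-2}<\infty\Big).
\]
Letting $\varepsilon\downarrow0$ shows that this probability is $1$. So $\sum_IZ_I^2/\kappa_I'^2<\infty$ almost surely, and $\Xi_n$ converges in $L^2$.
\end{proof}

\subsection{The transform of the area}
For a function $f$ on $\R$ we write
\[
\langle f\rangle=\langle f\rangle_{t,\xi}=\int_0^1f\big(\xi+at\,\Xi(r)\big)dr .
\]
Since $|\Psi(\xi)|\le C(1+\xi^2)$, the variable $\langle\Psi\rangle$ is finite. Its real part is nonnegative. Let $U,U_1,U_2,\dots$ be independent and uniform on $[0,1]$.

\begin{theorem}\label{thm:area}
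Let $X$ be any L\'evy process, $t>0$ and $\xi\in\R$. Then
\begin{multline}\label{main}
\E\exp\Big(i\xi X_t-a\int_0^t(X_r-\underline X_t)dr\Big)\\
=\E\exp\Big(-t\int_0^1\Psi\big(\xi+at(\Xi(r)-\Xi(U))\big)dr\Big).
\end{multline}
Moreover, let $l\ge0$, $y_1,\dots,y_l\in\R$ and $Y=X-\sum_{j\le l}y_j1_{[tU_j,t]}$. Then
\begin{equation}\label{bridge}
\E\exp\big(i\xi Y_t-aA_{[0,t]}(Y)\big)=\E\Big[e^{-t\langle\Psi\rangle}\prod_{j=1}^l\big\langle e^{-iy_j\,\cdot}\big\rangle\Big].
\end{equation}
\end{theorem}

\begin{proof}
The process $r\mapsto atY_{tr}$ on $[0,1]$ has area $aA_{[0,t]}(Y)$. It is exchangeable, and it remains so under any probability measure whose density is a bounded function of $X_t$. By linearity, \eqref{exch} therefore holds with the factor $e^{i\xi Y_t}$ inserted on both sides.

For a step function $f$ we have
\[
\E\exp\Big(i\int_0^1f(r)\,dX_{tr}\Big)=\exp\Big(-t\int_0^1\Psi(f(r))dr\Big).
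\]
So the left side of \eqref{bridge} is the limit of the right side with $\Xi_n$ in place of $\Xi$. As $\Psi$ is continuous with at most quadratic growth, the map $f\mapsto\int_0^1\Psi(f)$ is continuous on $L^2[0,1]$. Bounded convergence gives \eqref{bridge}.

For \eqref{main}, apply the same argument, with the factor $e^{i\xi X_t}$, to the exchangeable process $Y=X-X_t1_{[tU,t]}$. Here
\[
\int_0^1\Xi_n(r)\,dY_{tr}=\int_0^1(\Xi_n(r)-\Xi_n(U))\,dX_{tr},
\]
and $\Xi_n(U)\to\Xi(U)$ in probability. This produces the right side of \eqref{main}. Let $X'$ run through the increments of $X$ on $[tU,t]$ and then through those on $[0,tU]$. Then $X'$ is a copy of $X$ with $X'_t=X_t$, and $A_{[0,t]}(Y)=\int_0^t(X'_r-\underline X'_t)dr$. This produces the left side.
\end{proof}

\begin{remark}
A single jump of size $y$ on $[0,1]$ has area $|y|/2$. So \eqref{bridge} with $X=0$ and $l=1$ shows that $\Xi(U)$ is Cauchy distributed with scale $1/2$.
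\end{remark}

\begin{remark}
Because \eqref{main} is an average with respect to a probability measure, it gives a comparison principle. If $X$ is symmetric and $X'$ is any L\'evy process whose exponent satisfies $\re\Psi_{X'}\ge\Psi$, then for all $a,t>0$,
\[
\E e^{-a\int_0^t(X'_r-\underline X'_t)dr}\le\E e^{-a\int_0^t(X_r-\underline X_t)dr}.
\]
In particular, among all inputs with a given $\re\Psi$, the symmetric one has the smallest area in the Laplace order.
\end{remark}

\section{Analysis for $\omega(\cdot)$ linear}\label{sec:linear}
We assume (H) throughout this section.

\subsection{The Spitzer integrand with area}
Spitzer's formula is built from
\[
J_t^0(s)=\E[e^{-sX_t};X_t>0].
\]
For $\re s>0$ let $k_s(\theta)=1/(s+i\theta)$. The quantity that replaces $J_t^0$ is
\begin{equation}\label{J}
J_t(s;\Psi)=\frac1{2\pi at}\,\lim_{\varepsilon\downarrow0}\int_\R e^{-\varepsilon\xi^2}\,
\E\Big[e^{-t\langle\Psi\rangle}\big(1-e^{-at\langle k_s\rangle}\big)\Big]d\xi .
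\end{equation}

We also use \eqref{J} with $\Psi-\hat\nu$ in place of $\Psi$. Here $\nu$ is a finite measure on $(0,\infty)$, with mass $\|\nu\|$ and Fourier transform $\hat\nu(\xi)=\int e^{i\xi y}\nu(dy)$. Let $X^\nu$ be the sum of $X$ and an independent compound Poisson process with L\'evy measure $\nu$. It satisfies (H) and has exponent $\Psi-\hat\nu+\|\nu\|$.

Let $D_l$ be an independent random distribution function on $[0,t]$ with $l$ atoms. Their positions are independent and uniform, and their masses are uniform on the simplex.

\begin{lemma}\label{lem:J}
For almost every $t$, the limit defining $J_t(s;\Psi-\hat\nu)$ exists for all $\re s>0$, and
\begin{equation}\label{series}
J_t(s;\Psi-\hat\nu)=e^{t\|\nu\|}\sum_{l\ge1}\frac{(-at)^{l-1}}{l!}\,r_l(0),
\end{equation}
where
\[
r_l(x)=\E\Big[\frac{(X^\nu_t-x)^{l-1}}{(l-1)!}\,e^{-s(X^\nu_t-x)-aA_{[0,t]}(X^\nu-(X^\nu_t-x)D_l)};X^\nu_t>x\Big].
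\]
It is analytic in $s$. With a constant $C$ that is locally bounded in $s$,
\begin{equation}\label{bound}
|J_t(s;\Psi-\hat\nu)-J_t^0(s)|\le Ct\,e^{t\|\nu\|}.
\end{equation}
\end{lemma}

\begin{proof}
Take $t$ with $\PP(X_t^\nu=0)=0$. Apply \eqref{bridge} to $X^\nu$, multiply by $e^{-s(y_1+\dots+y_l)}$ and integrate over $(0,\infty)^l$. This gives
\[
\E\big[e^{-t\langle\Psi-\hat\nu\rangle}\langle k_s\rangle^l\big]=e^{t\|\nu\|}\int_\R e^{i\xi x}r_l(x)dx .
\]
The function $r_l$ is bounded, integrable and continuous at $0$. So Fourier inversion with the factor $e^{-\varepsilon\xi^2}$ returns $r_l(0)$.

Furthermore,
\[
\re\langle k_s\rangle\ge0,\qquad|\langle k_s\rangle|\le\frac1{\re s},\qquad\int_\R|\langle k_s\rangle|^2d\xi\le\frac\pi{\re s}.
\]
We may therefore expand $1-e^{-at\langle k_s\rangle}$ and integrate term by term. This gives \eqref{series}. Analyticity follows from $|r_l(0)|\le(\re s)^{1-l}$.

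Since $|1-e^{-z}-z|\le|z|^2/2$ for $\re z\ge0$, the terms $l\ge2$ of the sum add up to at most $at/(4\re s)$ in modulus. For $l=1$, note that $X^\nu=X$ on $[0,t]$ except with probability $O(t)$, and that the area is then at most $4t\sup_{r\le t}|X_r|$. Also
\begin{equation}\label{small}
\E\min\big(1,\,t\sup_{r\le t}|X_r|\big)\le Ct .
\end{equation}
Indeed, for $t\le1$ a jump of modulus larger than $1$ has probability $O(t)$, and with these jumps removed the supremum has bounded mean. Thus $|r_1(0)-J_t^0(s)|\le Ct$, and \eqref{bound} follows.
\end{proof}

For $p\ge0$ with $q+p>\|\nu\|$, the bound \eqref{bound} shows that
\begin{equation}\label{M}
M(s;p,\nu)=\exp\int_0^\infty\frac{e^{-qt}}t\Big(e^{-pt}J_t(s;\Psi-\hat\nu)-J_t^0(s)\Big)dt
\end{equation}
is well defined and analytic in $\re s>0$.

\subsection{An identity for random walks}
Let $\mu$ be a finite measure on $\R$, and let $\alpha,s>0$. For $y\in\R^k$ put $S_j=y_1+\dots+y_j$, and define
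\[
n_k=\int1_{\{S_1,\dots,S_k>0\}}\,e^{-sS_k-\alpha(S_1+\dots+S_{k-1})}\,\mu^{\otimes k}(dy).
\]
For a vector with $S_k=0$ write $A^\#(y)=\sum_{j=1}^k(S_j-\min_iS_i)$. Let $d_l\in\R^k$ be a random vector supported on a uniformly chosen set of $l$ coordinates, on which it is uniform on the simplex.

\begin{lemma}\label{lem:walk}
As formal power series, $\log(1+\sum_{k\ge1}n_kz^k)=\sum_{k\ge1}\sigma_kz^k/k$, where
\begin{equation}\label{sigma}
\sigma_k=\sum_{l=1}^k\frac{(-\alpha)^{l-1}}k\binom kl\int_{\{S_k>0\}}\frac{S_k^{l-1}e^{-sS_k}}{(l-1)!}\,\E e^{-\alpha A^\#(y-S_kd_l)}\,\mu^{\otimes k}(dy).
\end{equation}
\end{lemma}

\begin{proof}
Convolve $\mu$ with a smooth probability density supported in $(-\varepsilon,0)$. As $\varepsilon\downarrow0$, both $n_k$ and $\sigma_k$ converge to their values for $\mu$. We may thus assume that $\mu$ has a density $f$ with an integrable Fourier transform $\hat f$.

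With indices taken modulo $k$, let
\begin{align*}
L_k[f]&=\int_{(0,\infty)^k}\prod_{j=1}^ke^{-\alpha x_j}f(x_j-x_{j-1})\,dx\\
&=\int_{\R^k}\prod_{j=1}^k\frac{\hat f(\theta_j)}{\alpha+i(\theta_j-\theta_{j+1})}\,\frac{d\theta}{(2\pi)^k}.
\end{align*}
The second form follows from Fourier inversion and Fubini's theorem. In the same way, $n_k$ is the last integral with the denominator for $j=k$ replaced by $s+i\theta_k$.

Let $f_s$ have Fourier transform $\hat f\,(1-\alpha k_s)$. In $L_k[f_s]$, regroup the additional factors and use
\[
\frac{s-\alpha+i\theta_{j+1}}{(s+i\theta_j)(\alpha+i(\theta_j-\theta_{j+1}))}=\frac1{\alpha+i(\theta_j-\theta_{j+1})}-\frac1{s+i\theta_j}.
\]
Choosing the second term at $m\ge1$ places cuts the cycle into $m$ arcs, and an arc of length $k_i$ contributes $n_{k_i}$. Hence
\[
L_k[f]-L_k[f_s]=k\sum_{m\ge1}\frac{(-1)^{m-1}}m\sum_{k_1+\dots+k_m=k}n_{k_1}\cdots n_{k_m}.
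\]
This is $k$ times the coefficient of $z^k$ in the logarithm.

On the other hand, integrating over $\min_jx_j$ in the first form of $L_k$ gives
\[
L_k[f_s]=\frac1{\alpha k}\int_{\{S_k=0\}}e^{-\alpha A^\#(y)}\prod_{j=1}^kf_s(y_j)\,dy_1\cdots dy_{k-1}.
\]
Insert $f_s(y)=f(y)-\alpha\int_0^\infty e^{-sw}f(y+w)dw$ and expand the product. The term without any $w$ is $L_k[f]$. The terms with $l$ variables $w$ give minus the $l$th term of \eqref{sigma}. So $L_k[f]-L_k[f_s]=\sigma_k$.
\end{proof}

We apply this on a time grid of mesh $h$. Let $\nu_h\to\nu$ weakly, where all are finite measures on $(0,\infty)$. Take $\alpha=ah$, and let $\mu=\mu_h$ have Fourier transform
\[
\exp\big(-h(q+p+\Psi-\hat\nu_h)\big).
\]
Put
\[
N_h(s)=1+\sum_{k\ge1}n_k,\qquad K_h(s)=\exp\Big(-\sum_{k\ge1}\frac{e^{-qkh}}kJ^0_{kh}(s)\Big).
\]

\begin{lemma}\label{lem:limit}
If $s>0$ and $q+p>\|\nu\|+a/s$, then $K_h(s)N_h(s)\to M(s;p,\nu)$ as $h\downarrow0$.
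\end{lemma}

\begin{proof}
Write $t=kh$. The measure $\mu_h^{\otimes k}$ is $e^{-t(q+p-\|\nu_h\|)}$ times the law of the grid increments of $X^{\nu_h}$. Apart from this factor, the $l$th term of \eqref{sigma} is at most $(at/s)^{l-1}/l!$ in modulus. Hence
\[
|\sigma_k|\le e^{-t(q+p-\|\nu_h\|-a/s)}.
\]
For small $h$, Lemma \ref{lem:walk} therefore holds at $z=1$, and
\begin{equation}\label{riemann}
\log\big(K_h(s)N_h(s)\big)=h\sum_{k\ge1}\frac{\sigma_k-e^{-qkh}J^0_{kh}(s)}{kh}.
\end{equation}
The summands decay exponentially in $kh$, uniformly in small $h$. They are also uniformly bounded for $kh\le1$. Indeed, the terms $l\ge2$ of $\sigma_k$ are $O(t)$, and the term $l=1$ is $J^0_t(s)+O(t)$ by \eqref{small}.

Now let $kh\to t$, where $\PP(X_t^\nu=0)=\PP(X_t=0)=0$. On a bounded interval the compound Poisson parts can be coupled so that, with probability tending to one, they have the same jump times, while the jump sizes converge. Grid sums and grid minima of a c\`adl\`ag path converge to its integral and infimum. So each term of \eqref{sigma} converges to $e^{-(q+p)t}$ times the corresponding term of \eqref{series}, and $J^0_{kh}(s)\to J_t^0(s)$. Dominated convergence in \eqref{riemann} completes the proof.
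\end{proof}

\subsection{The Wiener-Hopf factor}
Let $\tau$ be the time of the infimum of $X$ over $[0,e_q]$, and put
\[
g_q(s)=\E\exp\Big(-s(X_{e_q}-\underline X_{e_q})-a\int_\tau^{e_q}(X_r-\underline X_{e_q})dr\Big).
\]
For an ordinary queue with net input $X$, this is the joint transform of the workload at time $e_q$ and of the area swept so far in the current busy period.

\begin{theorem}\label{thm:WH}
Assume {\rm(H)}. For all $q>0$ and $\re s>0$,
\begin{equation}\label{WH}
g_q(s)=\exp\int_0^\infty\frac{e^{-qt}}t\big(J_t(s;\Psi)-\PP(X_t>0)\big)dt .
\end{equation}
\end{theorem}

\begin{proof}
Take $p=0$ and $\nu_h=\nu=0$. Split the walk $(X_{kh})_{kh\le e_q}$ at its last minimum. By the Markov property, the law of the second part is proportional to the measure which, on paths of $k\ge0$ steps, equals $1_{\{S_1,\dots,S_k>0\}}\mu_h^{\otimes k}$. By Spitzer's classical identity, this measure has total mass $1/K_h(0)$. So the grid version of $g_q(s)$ is $K_h(0)N_h(s)$. It converges to $g_q(s)$, because $\tau$ is unique.

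By the classical formulas \cite[Chapter VI]{Ber},
\[
\frac{K_h(0)}{K_h(s)}\longrightarrow\E e^{-s(X_{e_q}-\underline X_{e_q})}=\exp\int_0^\infty\frac{e^{-qt}}t\big(J_t^0(s)-\PP(X_t>0)\big)dt .
\]
Multiplying by the limit in Lemma \ref{lem:limit} proves \eqref{WH} for $s>a/q$. Both sides are analytic in $\re s>0$.
\end{proof}

\begin{remark}
As $a\downarrow0$, \eqref{series} gives $J_t(s;\Psi)\to J^0_t(s)$, the integrand of the classical formula. For $a>0$, Theorem \ref{thm:WH} also identifies the exponent discussed in \cite[Remark 9]{KM}. Let $\mathbf n$ be the measure of the excursions $\epsilon$ of $X-\underline X$, with length $\zeta$, and let $\mathrm d$ be the drift of the inverse local time. Time and area, indexed by local time, have the joint exponent
\[
\chi(q,a)=\mathrm dq+\mathbf n\big(1-e^{-q\zeta-a\int_0^\zeta\epsilon}\big).
\]
The compensation formula gives
\[
\chi(q,0)\,g_q(s)=q\Big(\mathrm d+\mathbf n\Big(\int_0^\zeta e^{-qt-s\epsilon_t-a\int_0^t\epsilon}dt\Big)\Big).
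\]
Hence $\chi(q,a)=\chi(q,0)\big(g_q(0)-\frac aq\,g_q'(0+)\big)$, where $\chi(q,0)$ is the classical ladder time exponent.
\end{remark}

\subsection{Solution of the two models}
In the models of Section \ref{sec:model} the process also moves below zero. It turns out that these visits are accounted for exactly by adding upward jumps with the measure
\begin{equation}\label{nu}
\nu_q(dy)=ay\int_0^\infty\frac{e^{-qt}}t\,\PP(X_t\in dy)\,dt,\qquad y>0 .
\end{equation}
This measure comes from the classical Wiener-Hopf factor:
\[
\int e^{-sy}\nu_q(dy)=-a\frac d{ds}\log\E e^{-s\overline X_{e_q}},\qquad\|\nu_q\|=a\,\E\overline X_{e_q}.
\]

\begin{theorem}\label{thm:models}
Assume {\rm(H)} and $\E|X_1|<\infty$. Let $q>0$ and $\re s>0$.

{\rm(a)} If $p\ge0$ and $q+p>a\,\E\overline X_{e_q}$, then
\begin{equation}\label{sol}
1-p\,\phi_p(s)=\exp\int_0^\infty\frac{e^{-qt}}t\Big(e^{-pt}J_t(s;\Psi-\hat\nu_q)-J_t^0(s)\Big)dt .
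\end{equation}

{\rm(b)} Fix any $p>0$ as in {\rm(a)}. For every $p'\in[0,p]$, including $p'=0$,
\[
\phi_{p'}(s)=\sum_{n\ge0}\frac{(p'-p)^n}{n!}\,\partial_p^n\phi_p(s),
\]
and the series converges absolutely.

{\rm(c)} If $q>a\,\E\overline X_{e_q}$, which holds for all large $q$, then
\begin{equation}\label{sol0}
\phi_0(s)=\int_0^\infty e^{-qt}J_t(s;\Psi-\hat\nu_q)\,dt .
\end{equation}
\end{theorem}

\begin{proof}
Put $S_k=X_{kh}$, $\alpha=ah$, $\eta=e^{-ph}$ and $w_k=\exp(-h\sum_{j=1}^k\omega_p(S_j))$. Define
\begin{align*}
F_+(s)&=\sum_{k\ge1}e^{-qkh}\,\E[w_{k-1}e^{-sS_k};S_k>0],&&\re s\ge0,\\
F_-(s)&=\sum_{k\ge0}e^{-qkh}\,\E[w_ke^{-sS_k};S_k\le0],&&\re s\le0.
\end{align*}
For $\re s=0$ let $\gamma(s)=e^{-qh}\E e^{-sS_1}$. Conditioning on the last step gives
\[
F_+(s)+F_-(s)=1+\gamma(s)\big(\eta F_+(s+\alpha)+F_-(s)\big).
\]
In terms of $V=(1-(1-\eta)F_+)/K_h$, this reads
\begin{equation}\label{discWH}
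V(s)-\eta\gamma(s)\frac{K_h(s+\alpha)}{K_h(s)}\,V(s+\alpha)=\frac{1-\gamma(s)}{K_h(s)}\big(\eta+(1-\eta)F_-(s)\big).
\end{equation}
Expanding $\log(1-\gamma)$ shows that the right side is the transform of a finite signed measure on $(-\infty,0]$. The function $V$ is the transform of a finite signed measure $m$ on $[0,\infty)$ with a unit atom at $0$.

The coefficient of $V(s+\alpha)$ in \eqref{discWH} is, up to sign, the transform of $\mu_h$ for the choice
\[
\nu_h(dy)=\frac{1-e^{-ahy}}h\sum_{k\ge1}\frac{e^{-qkh}}k\,\PP(X_{kh}\in dy),\qquad y>0.
\]
Since $\E\sup_{r\le t}|X_r|\le C(\sqrt t+t)$, dominated convergence shows that $\nu_h$ tends weakly to the measure \eqref{nu}. Under the condition in (a), $\mu_h$ thus has mass less than $1$ for small $h$.

Restricting \eqref{discWH} to the positive half-line gives
\[
m=\delta_0+\big(\mu_h*(e^{-\alpha y}m)\big)\big|_{(0,\infty)} .
\]
The right side is a contraction in total variation. Iterating it gives $V=N_h$, that is,
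\[
1-(1-\eta)F_+(s)=K_h(s)N_h(s),\qquad s>0.
\]

By (H), the path $r\mapsto\omega_p(X_r)$ is almost surely continuous almost everywhere, and so it is locally Riemann integrable. Hence $hF_+(s)\to\phi_p(s)$. Lemma \ref{lem:limit} now proves \eqref{sol} for large $s$, and analyticity extends it to $\re s>0$.

For (b), let $T$ be the time spent above zero up to time $t$. In the definition of $\phi_{p'}$, expand
\[
e^{-p'T}=e^{-pT}\sum_{n\ge0}\frac{(p-p')^nT^n}{n!}.
\]
All terms are nonnegative, so Fubini's theorem applies.

For (c), formula \eqref{sol} holds for all $p\ge0$, and both sides equal $1$ at $p=0$. Differentiate there, which \eqref{bound} permits.
\end{proof}

Together with \eqref{dynkin}--\eqref{ins}, Theorem \ref{thm:models} gives the law of the inventory and workload at time $e_q$. It also gives the probability of bankruptcy before $e_q$ for every initial capital. Both hold for every $q>0$.

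\begin{example}[General service requirements]
In the queueing/inventory model of \cite{BEJ}, with $\E B_1<\infty$, the variable $\overline X_{e_q}$ is exponential. Its rate $\delta$ is the positive root of $s-\lambda(1-\beta(s))=q$. So $\nu_q(dy)=ae^{-\delta y}dy$, and the function to be inserted in \eqref{J} is
\[
(\Psi-\hat\nu_q)(\xi)=-i\xi+\lambda\big(1-\beta(i\xi)\big)-\frac a{\delta-i\xi}.
\]
Formula \eqref{sol0} applies when $q\delta>a$, and parts (a) and (b) cover all $q>0$. The transform $\beta$ need not be rational, and no unknown constants remain.
\end{example}

\begin{example}[General claim sizes]
In the Cram\'er-Lundberg model with $\E B_1<\infty$, let $f(s)=cs-\lambda(1-\beta(s))-q$, and let $\delta$ be its positive zero. Then $\E e^{-s\overline X_{e_q}}$ is proportional to $(s-\delta)/f(s)$. With $s=-i\xi$ we obtain
\[
(\Psi-\hat\nu_q)(\xi)=-q-f(s)-a\Big(\frac{f'(s)}{f(s)}-\frac1{s-\delta}\Big).
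\]
\end{example}

\section{Appendix: Proof of the splitting identity}
We prove Lemma \ref{lem:split}, and may take $I=[0,t]$.

\subsection{The area on a grid}
Let $n\ge2$ and $h=t/n$. For $y\in\R^n$ put
\[
b_j=\sum_{i\le j}y_i-\frac jn\sum_{i\le n}y_i,\qquad\ell_j=h\sum_{i=1}^n(b_i-b_j),\qquad A^{(n)}=\max_{0\le j<n}\ell_j .
\]
The function $A^{(n)}$ is convex. It is invariant under cyclic shifts of $y$ and under addition of a constant vector. If $y$ consists of the grid increments of a c\`adl\`ag function $f$, then $A^{(n)}(y)\to A_I(f)$ as $n\to\infty$. Let $Z$ be a standard normal vector in $\R^n$.

\subsection{Proof of part (a)}
The lower bound is the subadditivity of $A_I$.

For the upper bound we use Pr\'ekopa's theorem \cite{Pre}, which says that marginals of log-concave functions are log-concave. It shows that
\[
y\mapsto\E\exp\big(-A^{(n)}(y+\kappa\sqrt hZ)\big)
\]
is log-concave. This function is invariant under cyclic shifts. So its value at $y$ is at most its value at the average of the shifts of $y$. That average is a constant vector, where the value is the same as at $0$. Now let $n\to\infty$.

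\subsection{A differential equation in the variance}
The coefficient of $y_k$ in $\ell_0$ is $h(\frac{n+1}2-k)$, and the other $\ell_j$ are cyclic shifts of $\ell_0$. Hence, for $j-i=m>0$,
\[
|\nabla\ell_j|^2=\frac{h^2(n^3-n)}{12},\qquad\ell_i-\ell_j=t(b_j-b_i),\qquad|\nabla(b_j-b_i)|^2=\frac{m(n-m)}n .
\]
Across the facet $\{\ell_i=\ell_j=A^{(n)}\}$, the normal derivative of $A^{(n)}$ jumps by $|\nabla(\ell_i-\ell_j)|$. In the sense of distributions we therefore have
\begin{multline}\label{laplace}
\Delta e^{-A^{(n)}}=\frac{h^2(n^3-n)}{12}\,e^{-A^{(n)}}\\
-\frac tn\sum_{0\le i<j<n}m(n-m)\,\delta_0(b_j-b_i)\,1_{\{b_i=\min b\}}\,e^{-A^{(n)}} ,
\end{multline}
where $m=j-i$ and the indicator is evaluated on the hyperplane $b_i=b_j$.

Let $y$ be the vector of grid increments of $Y$, and put
\[
\Gamma(v)=\E\big[F\exp\big(-A^{(n)}(y+\sqrt{vh}\,Z)\big)\big].
\]
By the heat equation, for $v>0$ the derivative $\Gamma'(v)$ is $h/2$ times the expectation of $F$ times \eqref{laplace}, evaluated at $y+\sqrt{vh}\,Z$.

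The law of $(F,y)$ is invariant under permutations of $y$. So the expectation of $F$ times the $(i,j)$ summand equals that for the pair $(0,m)$, which we call $T_m$. For the same reason $T_m=T_{n-m}$. There are $n-m$ pairs with $j-i=m$, so the sum over all pairs is $\frac n2\sum_{m=1}^{n-1}T_m$.

To compute $T_m$, cut the coordinates into two blocks of sizes $m$ and $n-m$, and put $t_1=mh$. Let $A_1$ and $A_2$ be the grid areas of the two blocks. When $b_m=0$, the restriction of $b$ to each block is the bridge of that block. The event $\{b_0=\min b\}$ then says that both bridges are nonnegative, and on it $A^{(n)}=A_1+A_2$.

The Gaussian part of $b_m$ has variance $vt_1t_2/t$ and is independent of $Y$ and of the two bridges. The remaining part of $b_m$ is $\sqrt{t_1t_2/t}\int H_I\,dY$. So $\delta_0(b_m)$ may be replaced by
\[
\varphi_v(t_1)=\sqrt{\frac t{2\pi vt_1t_2}}\,\exp\Big(-\frac{(\int H_I\,dY)^2}{2v}\Big).
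\]

Cyclic shifts within a block leave $F$, $\varphi_v(t_1)$, $A_1$ and $A_2$ unchanged. Ties have probability zero because $v>0$, so exactly one shift of each block makes its bridge nonnegative. The indicator may thus be replaced by $1/(m(n-m))$. This gives $T_m=\E[F\varphi_v(mh)e^{-A_1-A_2}]$, and so
\begin{equation}\label{ode}
\Gamma'(v)=\frac{t^3-th^2}{24}\,\Gamma(v)-\frac t4\,h\sum_{m=1}^{n-1}\E\big[F\varphi_v(mh)e^{-A_1-A_2}\big].
\end{equation}

\subsection{Proof of part (b)}
The function $\Gamma$ is bounded and continuous on $[0,\infty)$, and $(t^3-th^2)/24\ge t^3/32>0$. Integrating \eqref{ode} from infinity therefore gives, for $v\ge0$,
\[
\Gamma(v)=\frac t4\int_v^\infty e^{-(v'-v)(t^3-th^2)/24}\;h\sum_{m=1}^{n-1}\E\big[F\varphi_{v'}(mh)e^{-A_1-A_2}\big]dv',
\]
where the two areas are taken at variance $v'$.

Let $n\to\infty$. The integrand is dominated by a constant times $e^{-(v'-v)t^3/32}(v't_1t_2)^{-1/2}$, and $Y$ is almost surely continuous at each fixed $t_1$. We obtain
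\begin{multline*}
\E\big[Fe^{-A_I(Y+\sqrt vW)}\big]=\frac t4\int_v^\infty\!\!\int_0^te^{-(v'-v)t^3/24}\\
\times\E\big[F\varphi_{v'}(t_1)\,e^{-A_{I_1}(Y+\sqrt{v'}W)-A_{I_2}(Y+\sqrt{v'}W)}\big]dt_1\,dv' .
\end{multline*}
Given $Y$, the two areas on the right are independent. Substituting $v=\kappa^2$ and $v'=\kappa'^2$, and dividing by $\Lambda(\kappa t^{3/2})$, yields part (b). \qed

\end{document}
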